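# How many checking rules does Nash normality need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a belief-based equilibrium, myopic players hold beliefs that pass a given set of calibration tests. Sandroni and Smorodinsky showed that, if the stage game has a unique correlated equilibrium, the infinite family of Markovian checking rules makes play Nash-normal. We determine what finitely many deterministic, history-based rules can achieve. The *defect* of a play path is the frequency-weighted distance of its conditional empirical distributions from the correlated equilibria. For every finite game, we give an exact finite-dimensional formula for the best bound on the defect that $k$ rules can guarantee when added to the always active rule. The answer is the same whether the defect is measured by the Markovian rules or by any larger countable class. If the correlated equilibrium is unique and its support has $d\ge2$ action profiles, the answer is of order $2^{-k/(d-1)}$. In these games no finite set of rules forces Nash normality, and exact normality of order $r$ requires at least $d^r$ rules.

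*JEL classification:* C72; D83

*Keywords:* Calibration; Checking rules; Correlated equilibrium; Normal sequences

## 1. Introduction

Consider myopic players who keep their beliefs as long as these agree with the empirical frequencies on certain subsequences of periods. Each subsequence is selected by a checking rule. For a set $M$ of rules, Sandroni and Smorodinsky (2004), henceforth SS, call this an $M$-belief-based equilibrium ($M$-BBE). They prove that if the correlated equilibrium is unique, then the frequencies along every rule in $M$ converge to it. When $M$ contains all Markovian rules, the play is *Nash-normal*.

In this result, the players run every test that the play is to pass, so Nash normality takes infinitely many tests. However, a checking rule may depend on the entire history. It can search for patterns and check wherever it expects a deviation. A few well-designed rules might therefore do the work of infinitely many. We ask how far this is possible.

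### 1.1. Finite tests and Nash normality

Suppose an outsider sorts the periods by the recent history. In each class he computes the distance of the empirical distribution from the set of correlated equilibria, and he averages these distances, weighting classes by size. We call the largest long-run value he can obtain the *defect* of the play.

Proposition 1 identifies, for every finite game and every $k$, the infimum of the bounds on the defect that can be guaranteed by the always active rule and $k$ further rules. The upper bound holds even if the outsider may use any fixed countable class of rules, such as all recursive ones. The lower bound holds against arbitrary deterministic rules, computable or not, and uses equilibria in pure strategies.

Suppose the correlated equilibrium is unique and has $d\ge 2$ profiles in its support. Then the formula becomes a problem of covering a polytope by simplices placed at the subset sums of $k$ vectors. It follows that

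$$(d-1)\log_2(1/\varepsilon)+O(1)$$

rules are necessary and sufficient for defect $\varepsilon$ (Proposition 2). In matching pennies, 24 additional rules can keep the defect below one percent against all recursive rules. No 16 rules can do so, even against the Markovian ones.

Exact conclusions are much more expensive. In a general game, finitely many rules force zero defect if and only if all extreme correlated equilibria are pure (Proposition 3). If the correlated equilibrium is unique and completely mixed, then no set of rules smaller than the Markovian family of order $r$ forces normality of order $r$ (Proposition 4). In this sense the result of SS is best possible.

### 1.2. Checking rules and gambling

Foster and Vohra (1997) linked calibration to correlated equilibrium. Lehrer (2001) and Sandroni et al. (2003) showed that a forecaster can pass countably many checks. Ville (1939) and Lehrer (2004) constructed deterministic sequences that pass countably many checks. Our question is which further checks are implied by those that are passed. Implications between infinite classes are known: Markovian tests are as strong as finite-state ones (Agafonov, 1968; Feder et al., 1992). We know of no earlier determination of the power of a given number of rules.

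The closest ideas come from gambling. Ambos-Spies et al. (1996) relate selection rules to betting strategies with finitely many betting ratios. Chalcraft et al. (2012) and Bavly and Peretz (2015) construct sequences on which one gambler becomes rich, while gamblers who cannot copy her wagers up to scale do not. Their results concern whether wealth is unbounded. We compute the rate of gain, which is governed by the subset sums of the wagers attached to the rules.

The proofs use three known tools: the multiplicative update of Cesa-Bianchi et al. (2007), the averaging over restarts of Schneider and Vodrahalli (2024), and the quadratic potential of Blackwell (1956) in the drift-plus-penalty form described by Neely (2010).

Section 2 gives examples and Section 3 the model. Section 4 defines the defect, and Section 5 states the formula. Section 6 draws the consequences for Nash normality. The propositions are proved in Appendix A.

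## 2. Examples

All three examples concern matching pennies, with actions $A$ and $B$. Player 1 wins when the actions match. The unique correlated equilibrium is uniform on the four profiles.

**Example 1.** As in the first example of SS, let the play repeat the cycle $AA,AB,BA,BB$. Beliefs of one half pass the always active rule. Yet each profile determines the next, so every distribution conditional on the last profile is at total variation distance $3/4$ from the equilibrium.

**Example 2.** A gambler buys $z_t\in\{0,1,\dots,7\}$ tickets in period $t$, where $z_t$ depends on the history. A ticket costs $1/4$ and pays 1 if $AA$ is played. Seven rules, one for each positive value of $z_t$, would ensure that his average gain vanishes. Three rules also suffice. Let rule $j$ check when the $j$th binary digit of $z_t$ is 1. His gain is then a linear combination of the deviations from equilibrium along these three rules.

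Thus $k$ rules can control $2^k$ different bets. The next example suggests that they cannot control everything.

**Example 3.** Suppose each of $k$ rules depends only on the period modulo $\ell$, where $\ell>2^k$. Then two residues activate the same rules. Let the play alternate between $AA$ and $BB$ on the first residue, alternate between $AB$ and $BA$ on the second, and cycle through all four profiles on each remaining residue. Every rule sees uniform frequencies, although player 1 always wins on the first residue.

A rule that reacts to the history could discover this pattern. For the lower bound, we must construct a path that keeps moving its bias to wherever the rules are currently weakest.

## 3. The basic model

### 3.1. The stage game

The game $G$ has $n$ players, finite action sets $S_i$, and payoff functions $u_i$ on $S=\prod_iS_i$. Let $P\subseteq\Delta(S)$ be the polytope of correlated equilibria, and let $Z$ be the union of their supports. By convexity, some member of $P$ has support $Z$. We write $\mathbf 1_a$ for the unit vector at $a$, and $\operatorname{dist}$ for total variation distance.

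### 3.2. The repeated game

A play path is $s=(s_1,s_2,\dots)\in S^\infty$, and $s^t$ is its prefix of length $t$. A *checking rule* $C$ maps finite histories to $\{0,1\}$. It is *active* in period $t$ if $C_t:=C(s^{t-1})=1$. Let $\nu_T(C)$ be the number of active periods up to $T$, and let $f_T(C)\in\Delta(S)$ be the empirical distribution of play in those periods.

For $w\in S^r$, the Markovian rule $C_w$ is active when the last $r$ profiles form the word $w$. Let $M(r)=\{C_w:w\in S^r\}$ and $\overline M=\bigcup_rM(r)$. The always active rule is denoted by $C^0$.

After each history, player $i$ has a mixed action and a belief in $\Delta(S_{-i})$. We write $b_{i,t}$ for the belief in period $t$. SS also record the player's own action in the belief; we omit this coordinate.

**Definition 1.** Strategies and beliefs form an *$M$-BBE* if:

(i) after every history, every action that a player uses with positive probability is a best reply to his belief;

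(ii) almost surely, for every $C\in M$, every $i$ and every $x\in S_i$, the average of $\mathbf 1_{s_{t,-i}}-b_{i,t}$ over the periods $t\le T$ with $C_t=1$ and $s_{t,i}=x$ tends to zero, whenever there are infinitely many such periods.

An $M$-BBE is *pure* if all strategies are pure. It then has a single play path.

**Definition 2.** A path is *$M$-Nash-normal* if there is a Nash equilibrium $\mu$ such that $f_T(C)\to\mu$ for every $C\in M$ that is active infinitely often. It is *Nash-normal* if this holds for $M=\overline M$.

We use one result of SS, their Proposition 2:

> **(SS)** In an $M$-BBE, almost surely, if $C\in M$ is active infinitely often, then every limit point of $f_T(C)$ lies in $P$.

## 4. The defect of a play path

Call a family of rules *disjoint* if no two of them are active after the same history. For example, $M(r)$ is disjoint.

**Definition 3.** The *defect* of $s$ with respect to a class $\mathcal C$ of rules is

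$$D_{\mathcal C}(s)=\sup_{F}\ \limsup_{T\to\infty}\ \sum_{C\in F}\frac{\nu_T(C)}{T}\operatorname{dist}\big(f_T(C),P\big).$$

The supremum is over finite disjoint families $F\subseteq\mathcal C$, and terms with $\nu_T(C)=0$ are zero. We write $D=D_{\overline M}$.

A Nash-normal path has $D(s)=0$. If $P=\{\mu\}$ and $\mu$ has full support, the converse follows by induction on the length of words.

The defect can be read as a gambler's gain. Define the polytope of *bets*

$$\Theta=\Big\{\theta\in[-1,1]^S:\ \max\theta-\min\theta\le1,\ \ \theta\cdot p\le0\text{ for all }p\in P\Big\}.$$

A bet pays $\theta(a)$ when $a$ is played, and it is not profitable under any correlated equilibrium. Note that $0\in\Theta$. For every $f\in\Delta(S)$,

$$\operatorname{dist}(f,P)=\max_{\theta\in\Theta}\theta\cdot f.\tag{1}$$

Indeed, $\theta\cdot f\le\theta\cdot(f-p)\le\operatorname{dist}(f,p)$ for all $\theta\in\Theta$ and $p\in P$. Conversely, the minimax theorem gives
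$$\operatorname{dist}(f,P)=\max_{z\in[0,1]^S}\Big(z\cdot f-\max_{p\in P}z\cdot p\Big),$$
and subtracting the constant $\max_{p\in P}z\cdot p$ from $z$ yields a member of $\Theta$.

## 5. The power of $k$ checking rules

**Definition 4.** A *$k$-test* is a set $M=\{C^0,C^1,\dots,C^k\}$, where $C^1,\dots,C^k$ are arbitrary checking rules.

A *move* is a tuple $e=(a,\beta_1,\dots,\beta_n)$, where $a\in Z$, $\beta_i\in\Delta(S_{-i})$, and $a_i$ is a best reply to $\beta_i$ for every $i$. The set $E$ of moves is compact. The *outcome* of $e$ is $a(e)=a$, and its *score* is

$$y(e)=\big(\mathbf 1_a-\mathbf 1_{a_i}\otimes\beta_i\big)_{i=1}^n\in(\mathbb R^S)^n.$$

For $p\in P$ and $a\in\operatorname{supp}p$, the tuple $e^p(a)=(a,p(\cdot\mid a_1),\dots,p(\cdot\mid a_n))$ is a move, and

$$\sum_ap(a)\,y\big(e^p(a)\big)=0.\tag{2}$$

Attach a *price* $\alpha_j\in(\mathbb R^S)^n$ to each rule $j=0,\dots,k$. For $J\subseteq\{1,\dots,k\}$, put $\alpha_J=\alpha_0+\sum_{j\in J}\alpha_j$.

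**Definition 5.** Let

$$g(\theta,\alpha)=\min_{J\subseteq\{1,\dots,k\}}\ \max_{e\in E}\ \big[\theta(a(e))-\alpha_J\cdot y(e)\big],\qquad \rho_k(G)=\inf_\alpha\max_{\theta\in\Theta}g(\theta,\alpha).$$

The number $g(\theta,\alpha)$ is the part of the bet $\theta$ that no combination of the rules can offset at prices $\alpha$. Taking $\alpha=0$ shows that $\rho_k\le1$. Taking $\theta=0$ and using (2) shows that $\rho_k\ge0$.

**Proposition 1.** *Let $G$ be a finite game, $k\ge0$ and $\varepsilon>0$.*

(i) *For every countable class $\mathcal C$ of rules, there is a $k$-test $M$ such that in every $M$-BBE, almost surely, $D_{\mathcal C}(s)\le\rho_k(G)+\varepsilon$.*

(ii) *For every $k$-test $M$, there is a pure $M$-BBE whose path satisfies $D(s)\ge\rho_k(G)-\varepsilon$.*

**Proof.** In Appendix A.

So $\rho_k(G)$ is the infimum of the guaranteed bounds on the defect, for every countable class containing $\overline M$.

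For part (i), we merge all the outsider's betting strategies into one and let the rules encode its current bet, as in Example 2. For part (ii), the price of each rule is proportional to its accumulated calibration error. The path favors a bet that the current prices offset poorly. Prices move slowly, so the same bet can be kept long enough for a Markovian outsider to detect it.

## 6. Finite tests and Nash normality

### 6.1. Approximate normality

For a distribution $\mu$, define

$$H_\mu=\{h\in\mathbb R^{\operatorname{supp}\mu}:h\cdot\mu=0\},$$

$$\Theta_\mu=\{h\in H_\mu:\max h-\min h\le1\},\qquad \Sigma_\mu=\{h\in H_\mu:\max h\le1\}.$$

The set $\Sigma_\mu$ is a simplex.

**Proposition 2.** *Suppose that $G$ has a unique correlated equilibrium $\mu$, whose support $Z$ has $d\ge2$ elements. Then $\rho_k(G)$ is the infimum of the numbers $\rho>0$ for which there are $h_0,\dots,h_k\in H_\mu$ with*

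$$\Theta_\mu\subseteq\bigcup_{J\subseteq\{1,\dots,k\}}\Big(h_0+\sum_{j\in J}h_j+\rho\,\Sigma_\mu\Big).\tag{3}$$

*Moreover,*

$$\Big(d!\prod_{a\in Z}\mu(a)\Big)^{1/(d-1)}\,2^{-k/(d-1)}\ \le\ \rho_k(G)\ \le\ 2^{\,1-\lfloor k/(d-1)\rfloor}.$$

**Proof.** In Appendix A.

**Corollary.** *For such a game and any countable $\mathcal C\supseteq\overline M$, the least $k$ for which some $k$-test guarantees $D_{\mathcal C}\le\varepsilon$ is $(d-1)\log_2(1/\varepsilon)+O(1)$ as $\varepsilon\to0$. The error term is bounded independently of $\mathcal C$.*

In matching pennies the lower bound is $(3/32)^{1/3}2^{-k/3}$. Hence $\rho_{16}>0.011$, while $\rho_{24}\le1/128$. These are the figures quoted in the introduction.

**Remark.** The proof of (3) also applies without a game, to sequences whose frequencies converge to $\mu$ along the rules of a $k$-test. For a fair coin, (3) asks us to cover an interval of length one by $2^k$ intervals of radius $\rho$. The exact value is therefore $2^{-k-1}$. Thus $k$ selection rules, together with the law of large numbers, can hold every predictor in a given countable class to an upper success frequency of $\frac12+2^{-k-1}+\varepsilon$. No $k$ rules can hold all Markovian predictors to $\frac12+2^{-k-1}-\varepsilon$.

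For general games there is a dichotomy.

**Proposition 3.** *Let $G$ be a finite game, and let $d$ be the largest support size of an extreme point of $P$. If $d=1$, then $\rho_0(G)=0$. If $d\ge2$, there are $c,c'>0$ such that, for all $k$,*

$$c\,2^{-k/(d-1)}\le\rho_k(G)\le c'\,2^{-k/(n|S|)}.$$

*Consequently, some finite set $M$ forces $D=0$ almost surely in every $M$-BBE if and only if every correlated equilibrium is a mixture of pure Nash equilibria.*

**Proof.** In Appendix A.

We have not determined the exact rate of decay of $\rho_k$ for general games with several correlated equilibria.

### 6.2. Exact normality

If the correlated equilibrium is unique, then by (SS) the $|S|^r$ rules of $M(r)$ force $M(r)$-Nash normality. By the Corollary, a number of rules independent of $r$ suffices once a positive defect is tolerated. For completely mixed equilibria, not a single rule can be saved without that tolerance.

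**Proposition 4.** *Suppose that $G$ has a unique correlated equilibrium, whose support has $d\ge2$ elements, and let $r\ge1$. For every set $M$ of fewer than $d^r$ rules, there is a pure $M$-BBE whose path is not $M(r)$-Nash-normal. In particular, if the equilibrium is completely mixed, the least number of rules that force $M(r)$-Nash normality is exactly $|S|^r$.*

**Proof.** In Appendix A.

Finally, the frequency weights in Definition 3 cannot be dropped. Without them, finite tests do not prevent nearly deterministic play after some word.

**Proposition 5.** *Let $G$ be a finite game, $a^*\in Z$ and $\varepsilon>0$. For every finite set $M$ of rules, there are a pure $M$-BBE and a Markovian rule $C$, active infinitely often on its path, such that $\limsup_Tf_T(C)(a^*)\ge1-\varepsilon$.*

**Proof.** In Appendix A.

## Appendix A

### A.1. Two lemmas on betting

A *betting strategy* $\phi$ maps histories to $\Theta$. Write $\phi_t=\phi(s^{t-1})$ and $\Gamma_T(\phi)=\sum_{t\le T}\phi_t(s_t)$. The first lemma is a version of a bound of Cesa-Bianchi et al. (2007).

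**Lemma 1.** *Let $\phi^1,\phi^2,\dots$ be finitely or countably many betting strategies, with weights $q_l>0$ summing to one, and let $0<\eta\le1/4$. There is a betting strategy $\phi$ such that, on every path and for all $l$ and $T$,*

$$\Gamma_T(\phi)\ge\Gamma_T(\phi^l)-4\eta T-\eta^{-1}\ln(1/q_l).$$

**Proof.** Put $W^l_1=q_l$ and define recursively

$$\phi_t=\sum_lW^l_t\phi^l_t,\qquad x^l_t=\phi^l_t(s_t)-\phi_t(s_t),\qquad W^l_{t+1}=W^l_t(1+\eta x^l_t).$$

By induction, the weights are positive and sum to one, $\phi_t\in\Theta$, and $|x^l_t|\le2$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$0\ge\ln W^l_{T+1}\ge\ln q_l+\eta\sum_{t\le T}x^l_t-4\eta^2T.\qquad\square$$

The second lemma shows that slowly changing bets are visible to Markovian rules. Its proof averages over restarts, as in Schneider and Vodrahalli (2024).

**Lemma 2.** *There is a constant $c_G$ with the following property. Let $r\ge16$, and let $\theta_1,\theta_2,\ldots\in\Theta$ be constant on consecutive blocks of $r^2$ periods. Then, for every path,*

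$$D(s)\ge\limsup_T\frac1T\sum_{t\le T}\theta_t(s_t)-\frac{c_G}{\sqrt r}.$$

**Proof.** Apply Lemma 1 to the constant strategies given by the vertices of $\Theta$, with equal weights and $\eta=r^{-1/2}$. We obtain a strategy $\phi$ that, on every word of length $r$, earns at least as much as any constant bet minus $c\sqrt r$. Here $c$ depends only on $G$.

For $w\in S^r$, let $\theta^w\in\Theta$ be the average of the values of $\phi$ at the suffixes of $w$ of lengths $0,\dots,r-1$. For $t>r$, let $w(t)=(s_{t-r},\dots,s_{t-1})$.

Consider all windows of $r$ consecutive periods up to $T$, and restart $\phi$ at the beginning of each. Up to an error $O(r)$, the sum $\sum_{r<t\le T}\theta^{w(t)}(s_t)$ is $1/r$ times the total gain of $\phi$ over these windows. Up to the same error, $\sum_{t\le T}\theta_t(s_t)$ is $1/r$ times the total gain of $(\theta_t)$ over these windows.

On a window contained in a block, $\phi$ falls short of $(\theta_t)$ by at most $c\sqrt r$. There are at most $T/r$ other windows, and on each it falls short by at most $2r$. Therefore

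$$\sum_{w\in S^r}\nu_T(C_w)\,\theta^w\cdot f_T(C_w)=\sum_{r<t\le T}\theta^{w(t)}(s_t)\ge\sum_{t\le T}\theta_t(s_t)-\Big(\frac c{\sqrt r}+\frac2r\Big)T-O(r).$$

Now use (1) and the disjoint family $M(r)$. $\square$

### A.2. Constructing equilibrium paths

We use two *scoring systems*. Each consists of a compact set of moves, with outcomes $a(e)$ and scores $y(e)$, and a finitely supported distribution $\pi$ on moves under which the expected score is zero.

- The *full system* has the moves and scores of Section 5. Here $\pi$ is the law of $e^p(a)$ when $a$ is drawn from a fixed $p\in P$ with support $Z$. The expected score is zero by (2).
- The *reduced system* of $\mu\in P$ has moves $a\in\operatorname{supp}\mu$, scores $y(a)=\mathbf 1_a-\mu$, and $\pi=\mu$. A price $\alpha$ acts through the function $a\mapsto\alpha\cdot y(a)$. These functions are exactly the members of $H_\mu$.

Let $Y$ bound the Euclidean norm of the scores.

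Fix a system, rules $M=\{C^1,\dots,C^m\}$ (one of which may be always active), a set $A$ of periods, and an integer $L\ge2$. In each period, let $\theta_t\in[-B,B]^S$ be chosen as a function of the past moves. We generate moves $e_t$, outcomes $s_t=a(e_t)$ and prices $\alpha^t_j$, starting from $\alpha^1_j=0$. Define

$$v_t=\max_e\Big[\theta_t(a(e))-\sum_jC^j_t\,\alpha^t_j\cdot y(e)\Big].$$

Call period $t$ *greedy* if $t\in A$ and, for every active rule $C^j$, the count $\nu_t(C^j)$ exceeds $t/L$ and is not divisible by $L$. Whether $t$ is greedy is determined before period $t$.

- In a greedy period, $e_t$ is a maximizer in the definition of $v_t$. We add $y(e_t)/L$ to the price of each active rule.
- In any other period, $e_t$ is drawn from $\pi$, independently of the past. Prices do not change.

**Lemma 3.** *The construction has the following properties.*

(a) *Almost surely, $s$ is the path of a pure $M$-BBE.*

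(b) *With $K=m(4B+Y^2/2)$, for every realization and every $T$,*

$$\sum_{t\in A,\ t\le T}\theta_t(s_t)\ \ge\sum_{t\in A,\ t\le T}\min\{v_t,B\}-\frac{KT}L.$$

(c) *For any set $J$ of rules and any move $e$, the quantity $\sum_{j\in J}\alpha^t_j\cdot y(e)$ changes by at most $m\ell Y^2/L$ during $\ell$ periods.*

**Proof.** Part (c) is immediate from the update rule.

Let $\Phi_t=\sum_j\|\alpha^t_j\|^2$. In a greedy period,

$$\Phi_{t+1}-\Phi_t\le\frac2L\big(\theta_t(s_t)-v_t\big)+\frac{mY^2}{L^2}.\tag{4}$$

In other periods $\Phi$ does not change. Since $\Phi_1=0\le\Phi_{T+1}$, the sum of $\theta_t(s_t)-v_t$ over the greedy periods up to $T$ is at least $-mY^2T/(2L)$.

The count of a rule takes different values in its different active periods. Up to $T$, a rule prevents a period from being greedy only if this value is at most $T/L$ or is a multiple of $L$. So at most $2mT/L$ periods of $A$ up to $T$ are not greedy. In each of them, $\theta_t(s_t)-\min\{v_t,B\}\ge-2B$. This proves (b).

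We turn to (a). Averaging over $\pi$ gives $v_t\ge-B$, so (4) implies $\Phi_t=O(t)$. Fix a rule $C^j$ that is active infinitely often, and split its active periods into greedy and non-greedy ones.

Let $\tau$ be its last greedy active period up to $T$, if there is one. Then $\tau<L\nu_T(C^j)$. The scores of its greedy active periods sum to $L\alpha^{\tau+1}_j$, whose norm is $O(\sqrt\tau)=o(\nu_T(C^j))$.

At least $\lfloor\nu_T(C^j)/L\rfloor$ of its active periods up to $T$ are not greedy. These periods are selected on the basis of the past. By the strong law of large numbers for such subsequences, the empirical distribution of their moves converges almost surely to $\pi$. Hence

$$\sum_{t\le T}C^j_t\,y(e_t)=o\big(\nu_T(C^j)\big),\tag{5}$$

and every move in the support of $\pi$ has positive lower frequency along $C^j$.

Fix a realization on which this holds for all such $j$, and let the players follow $s$. Off this path, assign arbitrary beliefs and pure best replies.

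In the full system, give the players the beliefs listed in $e_t$. Any action $x$ of player $i$ that is ever played belongs to a profile in $Z$, so it has positive lower frequency along $C^j$. The coordinates of (5) indexed by $(i,x)$ then give Definition 1(ii).

In the reduced system, (5) says that $f_T(C^j)\to\mu$. Give player $i$ the belief $\mu(\cdot\mid x)$ when the path prescribes $x$. These beliefs are calibrated, and $x$ is a best reply because $\mu\in P$. $\square$

### A.3. Proofs of the propositions

**Proof of Proposition 1.** We may assume $\varepsilon\le1$.

(i) Choose $\alpha$ with $g(\theta,\alpha)\le\rho_k+\varepsilon/2$ for all $\theta\in\Theta$. For every finite disjoint $F\subseteq\mathcal C$ and every assignment of a vertex $\theta^C$ of $\Theta$ to each $C\in F$, consider the strategy that bets $\sum_{C\in F}C_t\theta^C$ in period $t$. There are countably many such strategies. Let $\phi$ be obtained from them by Lemma 1 with $\eta=\varepsilon/8$.

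For each history $h$, choose a set $J(h)$ attaining the minimum in $g(\phi(h),\alpha)$. For $j=1,\dots,k$, put $C^j(h)=1$ if and only if $j\in J(h)$. This defines the $k$-test $M$.

Consider any $M$-BBE. Let $y_t$ be the score computed from $s_t$ and the beliefs in period $t$; its formula makes sense even if $s_t\notin Z$. Almost surely, calibration gives $\sum_{t\le T}C^j_ty_t=o(T)$ for $j=0,\dots,k$. Also, by (SS) applied to $C^0$, only $o(T)$ periods up to $T$ have $s_t\notin Z$. In all other periods the profile and the beliefs form a move, so

$$\phi_t(s_t)\le\rho_k+\frac\varepsilon2+\sum_{j=0}^kC^j_t\,\alpha_j\cdot y_t.$$

All terms are bounded, so summing gives $\limsup_T\Gamma_T(\phi)/T\le\rho_k+\varepsilon/2$. By Lemma 1, each of the original strategies has upper average gain at most $\rho_k+\varepsilon$.

For fixed $F$ and $T$, equation (1) shows that the sum in Definition 3 is the largest average gain among the finitely many strategies associated with $F$. Hence $D_{\mathcal C}(s)\le\rho_k+\varepsilon$.

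(ii) Apply the construction in the full system to the $k+1$ rules of $M$, with $A=\mathbb N$ and $B=1$. Divide time into blocks of length $r^2$. In the first period $u$ of a block, choose $\theta\in\Theta$ with $g(\theta,\alpha^u)\ge\rho_k$, and use it throughout the block.

Since $C^0$ is always active, $v_t\ge g(\theta_t,\alpha^t)$. By Lemma 3(c), $v_t\ge\rho_k-(k+1)r^2Y^2/L$. As $\rho_k\le1$, the same bound holds for $\min\{v_t,1\}$. Lemmas 2 and 3(b) now give

$$D(s)\ge\rho_k-\frac{(k+1)r^2Y^2+K}{L}-\frac{c_G}{\sqrt r}.$$

Choose $r$ large, then $L$ large, and take a realization as in Lemma 3(a). $\square$

**Proof of Proposition 2.** Define $\rho^*_k$ as in Definition 5, but in the reduced system of $\mu$. Both parts of the preceding proof apply to $\rho_k^*$. Part (ii) is unchanged, since Lemma 3 covers both systems. In part (i), take $y_t=\mathbf 1_{s_t}-\mu$; the required relation $\sum_{t\le T}C^j_ty_t=o(T)$ follows from (SS), because $P=\{\mu\}$. Thus $\rho^*_k$ and $\rho_k$ both equal the infimum of the bounds on $D$ guaranteed by $k$-tests, and they coincide.

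If $\theta\in\Theta$, its restriction to $Z$ is bounded above by the restriction of $\theta-\theta\cdot\mu$, which belongs to $\Theta_\mu$. Conversely, a member of $\Theta_\mu$ extended by zero belongs to $\Theta$. Therefore

$$\rho_k=\inf_{h_0,\dots,h_k\in H_\mu}\ \max_{\theta\in\Theta_\mu}\ \min_J\ \max_{a\in Z}\Big(\theta-h_0-\sum_{j\in J}h_j\Big)(a).$$

This is the characterization (3).

For the bounds, identify $H_\mu$ with $\mathbb R^Z$ modulo constants. Fix $a_0\in Z$ and use the coordinates $(h(a)-h(a_0))_{a\ne a_0}$. In these coordinates, any $d-1$ of the vectors $\mathbf 1_a$ have determinant $\pm1$. Represent each class by its member with minimum zero.

The set $\Theta_\mu$ is then the union of the $d$ cubes $\{z\in[0,1]^Z:z(a)=0\}$. They overlap in null sets, so $\Theta_\mu$ has volume $d$. Similarly, $-\Sigma_\mu$ is the union of the $d$ simplices $\{z\ge0:z(a)=0,\ z\cdot\mu\le1\}$. Its volume is

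$$\sum_{a\in Z}\frac1{(d-1)!\prod_{a'\ne a}\mu(a')}=\frac1{(d-1)!\prod_{a\in Z}\mu(a)}.$$

Comparing volumes in (3) gives $2^k\rho^{d-1}\ge d!\prod_a\mu(a)$, which is the lower bound.

For the upper bound, let $m=\lfloor k/(d-1)\rfloor$. In our coordinates, $\Theta_\mu\subseteq[-1,1]^{d-1}$. Every point of $[-1,1]$ is within $2^{-m}$ of a number

$$-1+2^{-m}+\sum_{i=0}^{m-1}c_i2^{-i},\qquad c_i\in\{0,1\}.\tag{6}$$

Use $h_0$ for the constant terms and $m$ vectors for each coordinate, and set any remaining vectors to zero. Every $\theta\in\Theta_\mu$ then differs from some $h_0+\sum_{j\in J}h_j$ by a member of $H_\mu$ whose range has length at most $2^{1-m}$. This difference has mean zero, so its maximum is at most $2^{1-m}$. $\square$

**Proof of Proposition 3.** If $d=1$, then $P=\Delta(Z)$ and every bet is nonpositive on $Z$. Taking $\alpha=0$ gives $\rho_0=0$.

Let $d\ge2$, and let $\mu$ be an extreme point of $P$ with support size $d$. Since $\mu$ is a vertex, the set

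$$\{z\in[-\tfrac12,\tfrac12]^S:\ z\cdot p\le z\cdot\mu\text{ for all }p\in P\}$$

has nonempty interior. The map $z\mapsto z-z\cdot\mu$ sends this set into $\Theta$. Followed by restriction to $\operatorname{supp}\mu$, it is a linear map of $\mathbb R^S$ onto $H_\mu$. So the restrictions of bets include a nonempty open set $U\subseteq H_\mu$.

Suppose $\max_\theta g(\theta,\alpha)\le\rho$. By (2), each of the $2^k$ functions $a\mapsto\alpha_J\cdot y(e^\mu(a))$ lies in $H_\mu$. By the definition of $g$, the translates of $\rho\Sigma_\mu$ by these functions cover $U$. Comparing volumes gives $\rho\ge c\,2^{-k/(d-1)}$.

For the upper bound, let $\theta$ be a vertex of $\Theta$. Since $\max_{p\in P}\theta\cdot p\le0$, linear programming duality gives numbers $\lambda_i(x,x')\ge0$ such that, for all $a\in S$,

$$\theta(a)\le\sum_iq_i(a),\qquad\text{where}\quad q_i(a)=\sum_{x'\in S_i}\lambda_i(a_i,x')\big[u_i(x',a_{-i})-u_i(a)\big].$$

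In any move, $a_i$ is a best reply to $\beta_i$, so $q_i\cdot(\mathbf 1_{a_i}\otimes\beta_i)\le0$. Hence $\theta(a(e))\le q\cdot y(e)$ for all $e\in E$, where $q=(q_i)_i$. By taking convex combinations, we obtain such a $q$ for every $\theta\in\Theta$, within a fixed cube $[-R,R]^{n|S|}$.

Use the grid (6), multiplied by $R$, with $m=\lfloor k/(n|S|)\rfloor$. Every such $q$ is then within $R2^{-m}$ of some $\alpha_J$ in each coordinate. Since $\|y(e)\|_1\le2n$, we get $\rho_k\le2nR2^{-m}$.

The last assertion follows from Proposition 1. If $d=1$, the set $\{C^0\}$ forces $D=0$. If $d\ge2$, every finite set of rules is contained in some $k$-test, and $\rho_k>0$. $\square$

In the last two proofs we use the reduced system and regard prices as members of $H_\mu$. Let $\underline\mu$ be the smallest positive probability of $\mu$. Every $h\in H_\mu$ has mean zero, so

$$\max h\ge\underline\mu\,\|h\|_\infty.\tag{7}$$

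**Proof of Proposition 4.** Let $P=\{\mu\}$ and $m=|M|<d^r$. For each assignment of sets $J_w\subseteq\{1,\dots,m\}$ to the words $w\in Z^r$, consider the subspace

$$\Big\{\Big(\sum_{j\in J_w}h_j\Big)_{w\in Z^r}:\ h_1,\dots,h_m\in H_\mu\Big\}$$

of $(H_\mu)^{Z^r}$. Its dimension is at most $m(d-1)<d^r(d-1)$, and there are finitely many such subspaces. Choose $(\theta^w)_w\in(H_\mu)^{Z^r}$, with entries in $[-1,1]$, at sup-norm distance $\gamma\in(0,1]$ from their union. Then, for all prices $h_1,\dots,h_m$, there is a word $w$ such that

$$\Big\|\theta^w-\sum_{j\in J}h_j\Big\|_\infty\ge\gamma\quad\text{for every }J.\tag{8}$$

Apply the construction with $B=1$ and with $A$ the set of multiples of $r+1$. For $t>r$, let $\theta_t=\theta^{w(t)}$, extended by zero outside $Z$, where $w(t)$ consists of the preceding $r$ outcomes. For $t\le r$, let $\theta_t=0$.

Let $t\in A$. The preceding $r$ periods are not greedy, so prices do not change during them, and their outcomes are independent draws from $\mu$. Conditional on the first $t-r-1$ periods, the word $w(t)$ therefore satisfies (8) for the current prices with probability at least $\underline\mu^{\,r}$. In that case $v_t\ge\underline\mu\gamma$ by (7), and in every case $v_t\ge0$. The strong law for bounded martingale differences gives, almost surely,

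$$\liminf_T\frac1T\sum_{t\in A,\ t\le T}\min\{v_t,1\}\ge\frac{\underline\mu^{\,r+1}\gamma}{r+1}.$$

The same law gives $\sum_{t\notin A,\ t\le T}\theta_t(s_t)=o(T)$, because $\theta_t\cdot\mu=0$. For large $L$, Lemma 3 thus yields a pure $M$-BBE with

$$\liminf_T\frac1T\sum_{t\le T}\theta_t(s_t)>0.$$

This average equals $\sum_{w\in Z^r}(\nu_T(C_w)/T)\,\theta^w\cdot f_T(C_w)$. On an $M(r)$-Nash-normal path it would tend to zero, since $\mu$ is the only Nash equilibrium. This proves the first assertion. The second follows from it and from (SS) applied to $M(r)$. $\square$

**Proof of Proposition 5.** Take $\mu\in P$ with support $Z$, and let $m=|M|$. Put $\psi=\mathbf 1_{a^*}-\mu(a^*)$. Fix $0<\eta\le1/8$ and $R\ge\max\{1/\eta,\,2/\underline\mu\}$, and set $B=R^{2^{m+1}}$.

The $2^m+1$ intervals $[R^{2i-1},R^{2i+1})$, for $i=0,\dots,2^m$, are disjoint. For any prices, one of them contains none of the sup norms of the $2^m$ subset sums. Let $\lambda=R^{2i}\in[1,B]$ for that interval, and let $h$ be any subset sum.

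- If $\|h\|_\infty<\lambda/R$, evaluating at $a^*$ gives $\max_Z(\lambda\psi-h)\ge\lambda(\psi(a^*)-\eta)$.
- Otherwise $\|h\|_\infty\ge\lambda R$, and (7) applied to $-h$ gives $\max_Z(\lambda\psi-h)\ge\underline\mu\lambda R-\lambda\ge\lambda$. So the same bound holds.

Apply the construction with $A=\mathbb N$. At the start of each block of $\ell$ periods, choose $\lambda$ as above and bet $\lambda\psi$ throughout the block. Write $\lambda_t$ for the multiplier in period $t$. For large $L$, Lemma 3(b) and (c) give

$$\sum_{t\le T}\lambda_t\psi(s_t)\ge\sum_{t\le T}\lambda_t\big(\psi(a^*)-\eta\big)-\eta T.$$

Since $\lambda_t\ge1$, it follows that

$$\sum_{t\le T,\ s_t\ne a^*}\lambda_t\le2\eta\sum_{t\le T}\lambda_t.$$

Fix a realization as in Lemma 3(a), and let $T$ be a multiple of $\ell$. Call a word of length $\ell$ *good* if at most $4\eta\ell$ of its letters differ from $a^*$. By Markov's inequality, the blocks that form good words carry at least half of $\sum_{t\le T}\lambda_t$. There are therefore at least $T/(2B\ell)$ of them.

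The number of good words is at most $\omega^\ell$, where $\omega=2^{\mathsf h(4\eta)}|S|^{4\eta}$ and $\mathsf h$ is the binary entropy function. So some good word $w$ occurs at least $T/(2B\ell\omega^\ell)$ times in $s^T$.

Let $N_i$ count the occurrences in $s^T$ of the prefix $w^i$ of length $i$, with $N_0=T$. The ratios $N_i/N_{i-1}$ are at most one, and their product is at least $1/(2B\ell\omega^\ell)$. At least $\ell/2$ indices have $w_i=a^*$. For one of them,

$$f_T(C_{w^{i-1}})(a^*)\ge\frac{N_i}{N_{i-1}}\ge\omega^{-2}(2B\ell)^{-2/\ell}.$$

Some pair $(w,i)$ serves for infinitely many $T$, and the corresponding rule is active infinitely often. Finally, $\omega\to1$ as $\eta\to0$, and $B$ does not depend on $\ell$. Choosing $\eta$ small and then $\ell$ large makes the last bound exceed $1-\varepsilon$. $\square$

## References

Agafonov, V.N., 1968. Normal sequences and finite automata. Soviet Math. Dokl. 9, 324–325.

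Ambos-Spies, K., Mayordomo, E., Wang, Y., Zheng, X., 1996. Resource-bounded balanced genericity, stochasticity and weak randomness. In: STACS 96, Lecture Notes in Computer Science, vol. 1046. Springer.

Bavly, G., Peretz, R., 2015. How to gamble against all odds. Games Econ. Behav. 94, 157–168.

Blackwell, D., 1956. An analog of the minimax theorem for vector payoffs. Pacific J. Math. 6, 1–8.

Cesa-Bianchi, N., Mansour, Y., Stoltz, G., 2007. Improved second-order bounds for prediction with expert advice. Machine Learning 66, 321–352.

Chalcraft, A., Dougherty, R., Freiling, C., Teutsch, J., 2012. How to build a probability-free casino. Inform. Comput. 211, 160–164.

Feder, M., Merhav, N., Gutman, M., 1992. Universal prediction of individual sequences. IEEE Trans. Inform. Theory 38, 1258–1270.

Foster, D., Vohra, R., 1997. Calibrated learning and correlated equilibrium. Games Econ. Behav. 21, 40–55.

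Lehrer, E., 2001. Any inspection is manipulable. Econometrica 69, 1333–1347.

Lehrer, E., 2004. The game of normal numbers. Math. Operations Res. 29, 259–265.

Neely, M.J., 2010. Stochastic Network Optimization with Application to Communication and Queueing Systems. Morgan & Claypool.

Sandroni, A., Smorodinsky, R., 2004. Belief-based equilibrium. Games Econ. Behav. 47, 157–171.

Sandroni, A., Smorodinsky, R., Vohra, R., 2003. Calibration with many checking rules. Math. Operations Res. 28, 141–153.

Schneider, J., Vodrahalli, K., 2024. Online learning with bounded recall. In: Proc. International Conference on Machine Learning. arXiv:2205.14519.

Ville, J., 1939. Étude critique de la notion de collectif. Gauthier-Villars, Paris.
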